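\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\wconv}{\rightharpoonup}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hF}{\widehat{F}}

\title{Optimal smoothing of multi-marginal transport plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bindini proved that a transport plan with Sobolev regular marginals can be approximated by Sobolev regular plans with the same marginals. We determine the worst-case energy needed to do so within Wasserstein distance $r\to0$, with its exact constant, for all exponents and every choice of the marginals. In the quadratic case we obtain an inequality with optimal constants for every $r>0$. We also construct a jointly continuous smoothing operator which preserves overlapping marginals, and we show that one exists exactly when the family of marginals is decomposable.
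\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_1,\dots,\rho_N$ be probability measures on $\R^d$, with $N\ge2$. In multi-marginal Optimal Transport one looks for
\[ \min\Big\{\int c\de\mu : \mu\in\Pi(\rho)\Big\}, \]
where $c$ is a cost function and $\Pi(\rho)$ is the set of \emph{plans}, that is, of probabilities on $(\R^d)^N$ with marginals $\rho_1,\dots,\rho_N$. Minimizers are often singular. Density Functional Theory, on the other hand, requires plans of finite kinetic energy. The relevant notion comes from Lieb \cite{Lieb} for $p=2$ and from Bindini \cite{B} in general.

\begin{mydef}
Let $1\le p<\infty$. A non-negative $f\in L^1(\R^k)$ is \emph{regular} if $f^{1/p}\in W^{1,p}(\R^k)$. Its \emph{energy} is
\[ \E(f)=\sum_{i=1}^k\int|\partial_i f^{1/p}|^p, \qquad\text{and we put}\quad \en(f)=\E(f)^{1/p}. \]
Regular functions converge \emph{strongly} if their $p$-th roots converge in $W^{1,p}$.
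\end{mydef}

When the marginals are regular, every $\mu\in\Pi(\rho)$ is a weak limit of regular elements of $\Pi(\rho)$. For $p=2$ this goes back to Cotar, Friesecke and Kl\"uppelberg \cite{CFK1,CFK2} and to Bindini and De Pascale \cite{BDP1}; Lewin \cite{Lewin} treated mixed states. In \cite{B} the approximation is produced, for every $p$, by an operator built on Gaussian convolution. At length scale $\eps$ its energy is $O(\eps^{-p})$ \cite[Theorems 6.3, 6.4]{B}. It is continuous in $\mu$ at fixed scale \cite[Theorem 5.1]{B}, and it converges strongly to $\mu$ if $\mu$ is regular and $p>1$ \cite[Theorem 7.6]{B}. These results were applied in \cite{BDP2} to the map from wave-functions to densities. Uniform approximation of couplings is studied in \cite{BR}, and the first correction to the semiclassical limit for the Coulomb cost in \cite{CDS}.

The estimates of \cite{B} are upper bounds for one construction, and they concern one-body marginals. To our knowledge the following has been left open.

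\medskip
\textbf{Problem:} \textit{Given regular marginals, a plan $\mu\in\Pi(\rho)$ and $r>0$, let
\begin{equation}\label{F}
F_q(\mu,r)=\inf\{\en(\nu):\nu\in\Pi(\rho)\text{ regular},\ W_q(\nu,\mu)\le r\},
\end{equation}
where $W_q$ is the Wasserstein distance for the $\ell^q$ norm of $\R^{Nd}$.
\begin{enumerate}[(i)]
\item How large can $F_q(\mu,r)$ be?
\item What remains true if marginals are prescribed on overlapping groups of variables?
\end{enumerate}}
\medskip

We answer (i) in Theorem \ref{sharp}: for all $p,q\in[1,\infty)$ and \emph{every} choice of regular marginals,
\begin{equation}\label{intro-sharp}
\lim_{r\to0}\ r\sup_{\mu\in\Pi(\rho)}F_q(\mu,r)=\kappa_{p,q}.
\end{equation}
Here $\kappa_{p,q}$ is the best constant in an uncertainty inequality on $\R^{Nd}$; it equals $Nd/p$ when $\frac1p+\frac1q=1$. It is also the price of smoothing a Dirac mass with no constraint at all. Thus, in the worst case, keeping the marginals costs nothing to leading order, and their regularity brings no gain. A Baire-generic plan realizes $\kappa_{p,q}$ along a sequence $r\to0$. For $p=q=2$ no limit is needed (Theorem \ref{quadratic}): for every plan and every $r>0$,
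\begin{equation}\label{intro-quadratic}
\sum_{j=1}^N\E(\rho_j)\le F_2(\mu,r)^2\le\sum_{j=1}^N\E(\rho_j)+\frac{N^2d^2}{4r^2}.
\end{equation}

As for (ii), smoothing is possible for all regular data if and only if the groups of variables form a decomposable family (Theorems \ref{operator} and \ref{cyclic}). For these families we construct an operator which is jointly continuous in the scale and the plan, down to scale zero and for every $p\ge1$. It attains the optimal constant for the truncated distance $W_1$. For one-body marginals this adds joint continuity, and strong convergence at $p=1$, to the conclusions of \cite{B}. For truncated $W_q$ with $q>1$, overlap changes the answer to (i): the rate $r^{-1}$ becomes $r^{-q}$, up to a logarithmic factor.

Several ingredients are borrowed. Lowering a plan until its marginals fit, and then adding the missing mass, is the device of \cite{AWR} and \cite[Section 2]{BDP2}. We add that mass by the classical gluing of Vorob'ev \cite{V} and Kellerer \cite{K}, and we leave a small reserve, which plays the role of the strong positivization of \cite{CFK1,CFK2}. What is needed here is a Sobolev estimate for this correction which loses nothing at leading order. For general $q$, the upper bound in \eqref{intro-sharp} combines the Metropolis rule with the kernel of \cite{BDP1,B}, while \eqref{intro-quadratic} uses the Schr\"odinger bridge from a marginal to itself. We claim no continuity for these last two constructions.

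\section{Notation and preliminary results}

Throughout, $p,q\in[1,\infty)$, $m=Nd$, and $(\R^d)^N$ is identified with $\R^m$. We write $|z|_q$ for the $\ell^q$ norm and $|z|=|z|_p$. A \emph{density} is a non-negative integrable function of any mass, identified with the measure it defines. A quotient with zero denominator is zero. Continuity of operations on regular densities refers to strong convergence.

For probabilities $\mu,\nu$, let $W_q(\mu,\nu)^q\in[0,\infty]$ be the optimal transport cost for $|X-Y|_q^q$, and $\hW_q(\mu,\nu)^q$ the one for $\min(|X-Y|_q,1)^q$. Then $\hW_q\le W_q$ and $\hW_q^q\le\hW_1$, and $\hW_1$ metrizes the weak convergence $\wconv$ in duality with $C_b$.

The gradient of a Sobolev function vanishes a.e.\ on each level set. By \cite[Proposition 2.3]{B}, a density $f$ is regular if and only if $f\in W^{1,1}$ and $\int_{\{f>0\}}|\nabla f|^pf^{1-p}<\infty$. In that case, setting $s_f=\nabla f^{1/p}/f^{1/p}$, we have
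\begin{equation}\label{score}
\nabla f=p f s_f,\qquad \E(f)=\int|s_f|^pf .
\end{equation}

In proofs of convergence we pass to a.e.\ convergent subsequences, which is harmless because the limit is identified. We then use the next lemma.

\begin{lemma}\label{multiplier}
Let $E,E'$ be Banach spaces and let $v_n\to v$ in $L^p(\Omega;E)$. Let $L_n(x),L(x)\colon E\to E'$ be linear maps, measurable in $x$ and uniformly bounded, with $L_n(x)\to L(x)$ for a.e.\ $x$ such that $v(x)\ne0$. Then $L_nv_n\to Lv$ in $L^p(\Omega;E')$.
\end{lemma}

\begin{proof}
Write $L_nv_n-Lv=L_n(v_n-v)+(L_n-L)v$ and apply dominated convergence to the last term.
\end{proof}

We shall also need the solvability of the Schr\"odinger system.

\begin{thm}[Beurling, Jamison; {\cite[Theorem 3.2]{J}}]\label{jamison}
Let $\alpha,\beta$ be probabilities on $\R^k$ and let $\gamma$ be continuous and strictly positive on $\R^k\times\R^k$. There is a unique $\sigma$-finite product measure $\sigma_1\otimes\sigma_2$ such that $\gamma\cdot(\sigma_1\otimes\sigma_2)$ has marginals $\alpha$ and $\beta$.
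\end{thm}

\subsection{Families of marginals}

For $A\subseteq\{1,\dots,N\}$ we write $x_A=(x_j)_{j\in A}$. The marginal of $\mu$ in these variables is $\mu_A$, and $\int\cdot\de\hat X_A$ is the integral over the other variables.

Let $\HH$ be a family of $K\ge2$ subsets covering $\{1,\dots,N\}$, none of which contains another. Densities $\rho=(\rho_A)_{A\in\HH}$ are \emph{consistent} if any two, $\rho_A$ and $\rho_B$, have the same marginal on $A\cap B$ (the same mass, if $A\cap B=\emptyset$). From now on
\[ \Pi(\rho)=\{\mu:\mu_A=\rho_A\text{ for all }A\in\HH\}, \]
$F_q$ is defined by \eqref{F}, and $\hF_q\le F_q$ is defined in the same way with $\hW_q$. The setting of \cite{B} is the partition into singletons.

\begin{mydef}
The family $\HH$ is \emph{decomposable} if it can be listed as $A_1,\dots,A_K$ so that, for each $k\ge2$, the set $S_k=A_k\cap(A_1\cup\dots\cup A_{k-1})$ lies in some $A_i$ with $i<k$.
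\end{mydef}

Partitions are decomposable, and so are the edges of a tree and the family of all intervals of a given length less than $N$. The \emph{graph of} $\HH$ joins two indices when some member contains both.

\begin{thm}[{\cite[Theorem 3.4]{BFMY}}]\label{bfmy}
The family $\HH$ is decomposable if and only if every clique of its graph lies in a member of $\HH$ and the graph has no chordless cycle of length at least four.
\end{thm}

\section{Regular measures}

We collect the operations which preserve regularity. The first lemma is a form of the Hoffmann-Ostenhof inequality; for marginals it is contained in \cite[Section 3]{B}.

\begin{lemma}\label{mixture}
Let $(\Omega,\alpha)$ be $\sigma$-finite, let $0\le u\in L^p(\Omega;W^{1,p}(\R^k))$, and put $U=(\int u^p\de\alpha)^{1/p}$. Then $U\in W^{1,p}(\R^k)$ and $|\nabla U|^p\le\int|\nabla u|^p\de\alpha$ a.e. The map $u\mapsto U$ is continuous.

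In particular, sums and marginals of regular densities are regular and depend continuously on them, with $\E(f+g)\le\E(f)+\E(g)$ and $\E(f_A)\le\E(f)$.
\end{lemma}

\begin{proof}
For $p=1$ the map is linear and the claim is clear. Let $p>1$. By Fubini's theorem $U^p\in W^{1,1}$, with gradient $p\int u^{p-1}\nabla u\de\alpha$. H\"older's inequality and the criterion preceding \eqref{score} give $U\in W^{1,p}$, the stated bound, and
\[ \nabla U=\int(u/U)^{p-1}\nabla u\de\alpha . \]
If $u_n\to u$, then $U_n\to U$ in $L^p$ by the triangle inequality. Along a subsequence, $u_n(\cdot,x)\to u(\cdot,x)$ in $L^p(\Omega)$ for a.e.\ $x$. Where $U(x)>0$, it follows that $(u_n/U_n)^{p-1}\to(u/U)^{p-1}$ within the unit ball of $L^{p/(p-1)}(\Omega)$. For a.e.\ $x$ with $U(x)=0$ we have $\nabla u(\cdot,x)=0$. Lemma \ref{multiplier} gives $\nabla U_n\to\nabla U$.
\end{proof}

Below, gradients of functions of fewer variables are padded with zeros.

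\begin{lemma}\label{operations}
For regular $f,g$, each of the following densities $h$ is regular and depends continuously on the data.
\begin{enumerate}[(i)]
\item $h=\min(f,g)$. Here $s_h=s_f$ on $\{f<g\}$ and $s_h=s_g$ elsewhere, a.e.
\item $h=f-(1-\delta)g$, where $g\le f$ and $\delta\in(0,1]$ is part of the data. Here $\en(h)\le\delta^{\frac1p-1}(\en(f)+\en(g))$.
\item $h(x,y,z)=f(x,y)g(x,z)/\bar f(x)$, where $\bar f=\int f\de y\ge\int g\de z$ and the variables $x$ or $z$ may be absent. Here $\en(h)\le\en(g)+2\en(f)$, and $s_h=s_f+s_g-s_{\bar f}$ a.e.\ on $\{h>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=f^{1/p}$ and $v=g^{1/p}$.

(i) We have $\nabla\min(u,v)=\nabla v+1_{\{u<v\}}\nabla(u-v)$. Along a convergent sequence the indicators converge a.e.\ on $\{u\ne v\}$, and $\nabla(u-v)=0$ a.e.\ elsewhere. Apply Lemma \ref{multiplier}.

(ii) We have $h\in W^{1,1}$ and $h\ge\delta f\ge\delta g$. Hence $h$ is regular and
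\[ \nabla h^{1/p}=(f/h)^{1-\frac1p}\nabla u-(1-\delta)(g/h)^{1-\frac1p}\nabla v . \]
The coefficients are at most $\delta^{\frac1p-1}$ and converge a.e.\ on $\{f>0\}$ when the data converge, so Lemma \ref{multiplier} applies. The roots converge in $L^p$ because the densities converge in $L^1$.

(iii) Let $U=\bar f^{1/p}$, and for $t\ge0$ put $a_t=u/(U+t)$ and $b_t=v/(U+t)$. For a.e.\ $x$, both $a_t(x,\cdot)$ and $b_t(x,\cdot)$ have $L^p$ norm at most one. For $t>0$ the function $b_tu$ is absolutely continuous on almost every coordinate line, with gradient
\[ b_t\nabla u+a_t\nabla v-a_tb_t\nabla U . \]
The three terms are dominated by their values at $t=0$, whose $L^p$ norms are at most $\en(f)$, $\en(g)$ and $\en(\bar f)\le\en(f)$. Letting $t\to0$, we find that $h^{1/p}=b_0u\in W^{1,p}$ and that the formula holds at $t=0$.

When the data converge, $a_0(x,\cdot)$ and $b_0(x,\cdot)$ converge in $L^p$, along a subsequence, for a.e.\ $x$ with $U(x)>0$. On $\{U=0\}$ the functions $u,\nabla u,\nabla v,\nabla U$ vanish a.e. So Lemma \ref{multiplier} applies to $b_0u$ and to each term of its gradient, the linear maps being tensor multiplication by $b_0(x,\cdot)$, by $a_0(x,\cdot)$, or by both.
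\end{proof}

\begin{prop}\label{gluing}
Let $\HH$ be decomposable and let $\tau$ be a consistent family of densities. Define
\[ G_1=\tau_{A_1},\qquad G_k=G_{k-1}\frac{\tau_{A_k}}{(\tau_{A_k})_{S_k}},\qquad G[\tau]=G_K . \]
Then $G[\tau]\in\Pi(\tau)$. If the $\tau_A$ are regular, then $G[\tau]$ is regular, depends continuously on $\tau$, and satisfies $\en(G[\tau])\le2\sum_A\en(\tau_A)$.
\end{prop}

\begin{proof}
Suppose that $G_{k-1}$ has marginals $\tau_{A_i}$ for $i<k$. Since $S_k$ lies in one of these $A_i$, consistency gives $(G_{k-1})_{S_k}=(\tau_{A_k})_{S_k}$. Thus $G_{k-1}$ and $\tau_{A_k}$ are both marginals of $G_k$. The other claims follow from Lemma \ref{operations}(iii) with $f=\tau_{A_k}$ and $g=G_{k-1}$.
\end{proof}

\section{Energy of regular measures}

A \emph{kernel} is an even, compactly supported, regular probability density. Put $M_q(f)=(\int|z|_q^qf(z)\de z)^{1/q}$. The constant in \eqref{intro-sharp} is
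\[ \kappa_{p,q}=m^{\frac1p+\frac1q}c_{p,q},\qquad c_{p,q}=\inf_\theta M_q(\theta)\,\en(\theta), \]
where $\theta$ ranges over the regular probability densities on $\R$. For conjugate exponents, the next statement is a known inequality of Cram\'er--Rao type; see \cite{LYZ}.

\begin{lemma}\label{uncertainty}
Every regular density $f$ on $\R^m$ satisfies
\[ M_q(f)\,\en(f)\ge\kappa_{p,q}\Big(\int f\Big)^{\frac1p+\frac1q}. \]
Moreover, $\kappa_{p,q}$ is the infimum of $M_q(\theta^{\otimes m})\,\en(\theta^{\otimes m})$ over the kernels $\theta$ with $\theta^{1/p}\in C_c^\infty(\R)$. One has $c_{p,q}\ge\frac1{2p}$, and $c_{p,q}=\frac1p$ if $\frac1p+\frac1q=1$.
\end{lemma}

\begin{proof}
We may assume $\int f=1$ and $M_q(f)<\infty$. Let $f_i$ be the one-dimensional marginals and $a_i=M_q(f_i)$. Then $M_q(f)^q=\sum a_i^q$, and Lemma \ref{mixture} gives $\E(f)\ge\sum\E(f_i)\ge c_{p,q}^p\sum a_i^{-p}$. The inequality follows by applying the arithmetic--geometric mean inequality to both sums.

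For products, $M_q(\theta^{\otimes m})\en(\theta^{\otimes m})=m^{\frac1p+\frac1q}M_q(\theta)\en(\theta)$. Replacing $\theta$ by its even part preserves $M_q$ and does not increase $\E$. Cutting off and mollifying $\theta^{1/p}$, and then normalizing, proves the second claim.

Next, $\|\theta\|_\infty\le\frac12\|\theta'\|_1\le\frac p2\en(\theta)$ and $M_q(\theta)\ge M_1(\theta)\ge1/(4\|\theta\|_\infty)$, so $c_{p,q}\ge\frac1{2p}$. For conjugate exponents, $1=-p\int t\,s_\theta(t)\theta(t)\de t\le pM_q(\theta)\en(\theta)$, with equality when $\theta$ is proportional to $e^{-|t|^q}$.
\end{proof}

\begin{prop}\label{convolution}
Let $\eta$ be a kernel on $\R^k$, let $\eta^\eps=\eps^{-k}\eta(\cdot/\eps)$, and let $\mu,\mu^n$ be probabilities.
\begin{enumerate}[(i)]
\item The density $\lambda=\mu*\eta^\eps$ is regular, with $|s_\lambda|^p\lambda\le\mu*(|s_{\eta^\eps}|^p\eta^\eps)$ and $\en(\lambda)\le\en(\eta)/\eps$.
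\item If $\mu^n\wconv\mu$ and $\eps_n\to\eps>0$, then $\mu^n*\eta^{\eps_n}\to\mu*\eta^\eps$ strongly.
\item If $\mu^n\to\mu$ strongly and $\eps_n\to0$, then $\mu^n*\eta^{\eps_n}\to\mu$ strongly.
\item If $\mu$ is regular, then $\en(\mu*\eta^\eps)\le\en(\mu)$ and $\|\mu*\eta^\eps-\mu\|_1=o(\eps)$ as $\eps\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), apply Lemma \ref{mixture} to $(\eta^\eps)^{1/p}(\cdot-X)$, where $X$ has law $\mu$. For (ii), Skorokhod's theorem gives $X_n\to X$ almost surely, with laws $\mu^n$ and $\mu$. By dominated convergence the corresponding functions converge in $L^p(\Omega;W^{1,p})$, and the same lemma applies. For (iii) and the first part of (iv), apply it to $(\mu^n)^{1/p}(\cdot-\eps_nZ)$, where $Z$ has law $\eta$. Finally, since $\eta$ is even,
\[ \mu*\eta^\eps-\mu=\eps\int\!\!\int_0^1 z\cdot\big(\nabla\mu-\nabla\mu(\cdot-t\eps z)\big)\de t\;\eta(z)\de z, \]
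and translations are continuous in $L^1$.
\end{proof}

\section{Definition of the smoothing operator}\label{sec-def}

In Sections \ref{sec-def}--\ref{sec-cont} we prove the following result.

\begin{thm}\label{operator}
Let $1\le p<\infty$, let $\HH$ be decomposable, and let $\eta$ be a kernel on $\R^m$. To each $\eps>0$ and each probability $\mu$ with regular marginals $(\mu_A)_{A\in\HH}$ one can associate a regular probability $\Theta^\eps[\mu]$ with these properties.
\begin{enumerate}[A.]
\item $\Theta^\eps[\mu]_A=\mu_A$ for every $A\in\HH$.
\item For a constant $C_K$ depending only on $K$,
\[ \en(\Theta^\eps[\mu])\le C_K\Big(1+\sum_A\en(\mu_A)+\en(\mu*\eta^\eps)\Big). \]
\item As $\eps\to0$, uniformly over all $\mu$ with given marginals, $\hW_1(\Theta^\eps[\mu],\mu)\to0$ and
\begin{align*}
\eps\,\en(\Theta^\eps[\mu])&\le\en(\eta)+o(1),\\
\hW_1(\Theta^\eps[\mu],\mu)\,\en(\Theta^\eps[\mu])&\le M_1(\eta)\,\en(\eta)+o(1).
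\end{align*}
\item If $\eps_n\to\eps>0$, $\mu^n\wconv\mu$, and $\mu^n_A\to\mu_A$ strongly for all $A\in\HH$, then $\Theta^{\eps_n}[\mu^n]\to\Theta^\eps[\mu]$ strongly.
\item If $\eps_n\to0$ and $\mu^n\to\mu$ strongly, then $\Theta^{\eps_n}[\mu^n]\to\mu$ strongly.
\end{enumerate}
\end{thm}

The operator is a convolution followed by a correction of the marginals. Let $\lambda$ be a regular probability on $\R^m$, and let $\rho$ be a consistent family of regular probabilities. Put
\begin{equation}\label{g}
\ell^A=\min(\rho_A,\lambda_A),\qquad w^A=\frac{\ell^A}{\lambda_A},\qquad w=\min_{A\in\HH}w^A,\qquad g=w\lambda,
\end{equation}
and $T=\sum_A\|\rho_A-\lambda_A\|_1$. Since $w\le w^A$ and $1-w\le\sum_A(1-w^A)$,
\begin{equation}\label{g-bounds}
g_A\le\ell^A\le\rho_A,\qquad \int(\lambda-g)\le T .
\end{equation}
These two bounds hold for any density $\lambda$. Next let
\[ v^A=s_{\rho_A}-s_{\lambda_A},\quad V=\Big(\sum_A\int|v^A|^p\ell^A\Big)^{1/p},\quad D=T+V,\quad \delta=\frac{D}{1+D+\en(\lambda)} . \]
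The densities $\tau_A=\rho_A-(1-\delta)g_A$ are consistent, and we define
\[ R[\lambda,\rho]=(1-\delta)g+G[\tau],\qquad \Theta^\eps[\mu]=R\big[\mu*\eta^\eps,(\mu_A)_{A\in\HH}\big]. \]
If $D=0$, then $g=\lambda$, $\tau=0$ and $R[\lambda,\rho]=\lambda$. If $D>0$, the reserve $\tau_A\ge\delta\rho_A$ is what makes the remainder regular.

\begin{lemma}[Property A]\label{basic}
The density $R[\lambda,\rho]$ is regular and belongs to $\Pi(\rho)$, and
\begin{equation}\label{R-distance}
\hW_1(R[\lambda,\rho],\lambda)\le\int\tau_A\le T+\delta .
\end{equation}
Moreover $g$ is regular, and $g$, $D$, $\delta$ are continuous functions of $(\lambda,\rho)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{mixture} and \ref{operations}, the densities $\lambda_A$, $\ell^A$, $w^A\lambda=\lambda\ell^A/\lambda_A$ and $g=\min_Aw^A\lambda$ are regular and continuous in $(\lambda,\rho)$. Lemma \ref{multiplier}, applied to
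\[ (\ell^A)^{1/p}v^A=(\ell^A/\rho_A)^{1/p}\nabla\rho_A^{1/p}-(\ell^A/\lambda_A)^{1/p}\nabla\lambda_A^{1/p}, \]
shows that $V$ is continuous. Hence so are $D$ and $\delta$.

If $D>0$, each $\tau_A$ is regular by Lemma \ref{operations}(ii), and Proposition \ref{gluing} gives the first assertion. Both $R[\lambda,\rho]$ and $\lambda$ dominate $(1-\delta)g$. Their distance is therefore at most $1-(1-\delta)\int g=\int\tau_A$, and \eqref{g-bounds} gives \eqref{R-distance}.
\end{proof}

\section{Regularity of $\Theta$}

We now estimate the energy of the correction. The essential point is that, in the remainder, the large field $s_\lambda$ is integrated only against the discarded mass $\lambda-g$.

\begin{prop}\label{R-energy}
Let
\[ J=\max_A\Big(\int|s_{\rho_A}|^p\tau_A\Big)^{\frac1p}+\Big(\int|s_\lambda|^p(\lambda-g)\Big)^{\frac1p}+2D^{\frac1p}\big(1+D+\en(\lambda)\big)^{1-\frac1p}. \]
Then $\en(G[\tau])\le2KJ$ and $\en(R[\lambda,\rho])\le\en(\lambda)+D+2KJ$.
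\end{prop}

\begin{proof}
We may assume $D>0$. By Lemma \ref{operations}, $s_g=s_\lambda+b$ on $\{g>0\}$, where at almost every point $b$ is either zero or one of the $v^A$. By \eqref{g-bounds},
\begin{equation}\label{b}
\int|b|^pg\le\sum_A\int|v^A|^pg_A\le V^p,\qquad\text{so}\qquad \en(g)\le\en(\lambda)+V .
\end{equation}

Let $[\,\cdot\,]_A$ denote the components of a vector along $x_A$. By \eqref{score},
\[ \tfrac1p\nabla g_A=\int g\,[s_\lambda+b]_A\de\hat X_A,\qquad \int w^A\lambda\,[s_\lambda]_A\de\hat X_A=\ell^As_{\lambda_A}. \]
Consequently
\begin{align*}
\tfrac1p\nabla\tau_A={}&\big(\rho_A-(1-\delta)\ell^A\big)s_{\rho_A}+(1-\delta)\int(w^A-w)\lambda\,[s_\lambda]_A\de\hat X_A\\
&+(1-\delta)\ell^Av^A-(1-\delta)\int g\,[b]_A\de\hat X_A .
\end{align*}
The number $\en(\tau_A)$ is the norm of this field in $L^p(\{\tau_A>0\},\tau_A^{1-p}\de x_A)$.

For fixed $x_A$, each of the four terms is an integral $\int\xi\de\alpha$ of a vector against a non-negative weight $\alpha$, a point mass in the first and third terms. If $\alpha$ has mass at most $c\,\tau_A(x_A)$, H\"older's inequality gives
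\[ \Big|\int\xi\de\alpha\Big|^p\tau_A^{1-p}\le c^{p-1}\int|\xi|^p\de\alpha . \]
The first two masses are $\rho_A-(1-\delta)\ell^A$ and $(1-\delta)(\ell^A-g_A)$. They add up to $\tau_A$, so for them $c=1$. The last two are at most $\rho_A\le\tau_A/\delta$, so for them $c=1/\delta$. Integrating in $x_A$ and using \eqref{b}, we obtain
\[ \en(\tau_A)\le\Big(\int|s_{\rho_A}|^p\tau_A\Big)^{\frac1p}+\Big(\int|s_\lambda|^p(\lambda-g)\Big)^{\frac1p}+2\delta^{\frac1p-1}V\le J . \]
Proposition \ref{gluing}, the bound \eqref{b} and the subadditivity of $\en$ finish the proof.
\end{proof}

\begin{proof}[Proof of properties B and C]
Let $\rho_A=\mu_A$ and $\lambda=\mu*\eta^\eps$. Then $\lambda_A=\rho_A*(\eta_A)^\eps$, and $\eta_A$ is a kernel. So $T$ and $D$ depend on $\mu$ only through $\rho$. Proposition \ref{convolution} and the continuity of $D$ give
\[ D\le2K+2\sum_A\en(\rho_A),\qquad\text{and}\qquad T=o(\eps),\quad D\to0\quad\text{as }\eps\to0 . \]
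Since $J\le\max_A\en(\rho_A)+\en(\lambda)+2(1+D+\en(\lambda))$, property B follows from Proposition \ref{R-energy}.

We claim that $\eps J\to0$ uniformly on $\Pi(\rho)$. The first term of $J$ is bounded, and the third is $O(\eps^{\frac1p-1})$. For the second, Proposition \ref{convolution}(i) and \eqref{g-bounds} give, for every $t>0$,
\begin{align*}
\eps^p\int|s_\lambda|^p(\lambda-g)&\le\iint\big(1-w(X+\eps Z)\big)|s_\eta(Z)|^p\eta(Z)\de Z\de\mu(X)\\
&\le t^pT+\int_{\{|s_\eta|>t\}}|s_\eta|^p\eta .
\end{align*}
Let $\eps\to0$ and then $t\to\infty$ to get the claim. Thus $\eps\,\en(\Theta^\eps[\mu])\le\en(\eta)+o(1)$.

By \eqref{R-distance},
\[ \hW_1(\Theta^\eps[\mu],\mu)\le\eps M_1(\eta)+T+\delta, \]
which tends to zero because $\delta\le D$. Multiply by $\en(\Theta^\eps[\mu])$. The first two terms contribute at most $M_1(\eta)\en(\eta)+o(1)$. By property B and the choice of $\delta$, the last contributes at most $C_KD(1+\sum_A\en(\rho_A))=o(1)$. This proves property C.
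\end{proof}

\section{Continuity of $\Theta$ in $\eps$ and $\mu$}\label{sec-cont}

Both continuity properties come from a single statement about the correction.

\begin{prop}\label{R-continuous}
The map $(\lambda,\rho)\mapsto R[\lambda,\rho]$ is continuous.
\end{prop}

\begin{proof}
Let $(\lambda^n,\rho^n)\to(\lambda,\rho)$ strongly. By Lemma \ref{basic}, $g^n\to g$ strongly, $D^n\to D$ and $\delta^n\to\delta$. If $D>0$, then $\tau^n_A\to\tau_A$ by Lemma \ref{operations}(ii), and we conclude by Proposition \ref{gluing} and the continuity of sums.

If $D=0$, then $(1-\delta^n)g^n\to\lambda$ strongly, and $\int\tau^n_A\to0$ by \eqref{R-distance}. The ratios $\tau^n_A/\rho^n_A$ and $(\lambda^n-g^n)/\lambda^n$ take values in $[0,1]$. Along a subsequence they tend to zero a.e.\ on $\{\rho_A>0\}$ and on $\{\lambda>0\}$ respectively. By Lemma \ref{multiplier} the first two terms of $J^n$ tend to zero, and so does the third because $D^n\to0$. Hence the mass and the energy of $G[\tau^n]$ tend to zero. By the continuity of sums, $R[\lambda^n,\rho^n]\to\lambda=R[\lambda,\rho]$.
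\end{proof}

\begin{proof}[Proof of properties D and E]
Property D follows from Propositions \ref{convolution}(ii) and \ref{R-continuous}. Under the assumptions of property E, $\mu^n*\eta^{\eps_n}\to\mu$ by Proposition \ref{convolution}(iii), and $\mu^n_A\to\mu_A$ by Lemma \ref{mixture}. So $\Theta^{\eps_n}[\mu^n]\to R[\mu,(\mu_A)]=\mu$. Theorem \ref{operator} is proved.
\end{proof}

\section{The optimal energy: upper bounds}

We come to the quantitative part of the Problem.

\begin{thm}\label{sharp}
Let $p,q\in[1,\infty)$, let $\HH$ be decomposable, and let $\rho$ be any consistent family of regular probabilities.
\begin{enumerate}[(i)]
\item If $\HH$ is a partition, then
\[ \lim_{r\to0}r\sup_{\mu\in\Pi(\rho)}F_q(\mu,r)=\lim_{r\to0}r\sup_{\mu\in\Pi(\rho)}\hF_q(\mu,r)=\kappa_{p,q}. \]
\item In general,
\[ \lim_{r\to0}r\sup_{\mu\in\Pi(\rho)}\hF_1(\mu,r)=\kappa_{p,1},\qquad \sup_{\mu\in\Pi(\rho)}\hF_q(\mu,r)=O(r^{-q}). \]
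\item The plans with $\limsup_{r\to0}r\hF_q(\mu,r)\ge\kappa_{p,q}$ form a residual subset of $\Pi(\rho)$ for the weak topology.
\item If $\HH$ is not a partition, there are $c>0$ and a probability $\mu$ with regular marginals such that, for these marginals, $\hF_q(\mu,r)\ge c\,r^{-q}|\log r|^{-4}$ for all small $r$.
\end{enumerate}
\end{thm}

\begin{thm}\label{quadratic}
Let $p=2$, let $\HH$ be a partition, and let the $\rho_A$ be regular probabilities. For every $\mu\in\Pi(\rho)$ and every $r>0$ there is a regular $\nu\in\Pi(\rho)$ with
\[ W_2(\nu,\mu)\le r,\qquad \E(\nu)\le\sum_A\E(\rho_A)+\frac{N^2d^2}{4r^2}. \]
\end{thm}

Neither term on the right can be lowered, whatever the marginals. Indeed, every regular plan has energy at least $\sum_A\E(\rho_A)$ by Lemma \ref{mixture}, as in \cite[Lemma 4.1]{B}, and $N^2d^2/4=\kappa_{2,2}^2$. We prove the upper bounds here and the lower bounds in Section \ref{sec-lower}.

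\begin{proof}[Upper bounds in Theorem \ref{sharp}(ii)]
Given $t>0$, choose a kernel with $M_1(\eta)\en(\eta)\le\kappa_{p,1}+t$. Choose $\eps_0$ such that the error terms in property C are at most $t$ for $\eps\le\eps_0$. The function $\eps\mapsto\hW_1(\Theta^\eps[\mu],\mu)$ is continuous and tends to zero with $\eps$. If it takes the value $r$ on $(0,\eps_0]$, then $r\hF_1(\mu,r)\le\kappa_{p,1}+2t$. Otherwise it is less than $r$ at $\eps_0$, and $r\hF_1(\mu,r)\le r(\en(\eta)+t)/\eps_0$. This gives the first bound. The second follows from $\hF_q(\mu,r)\le\hF_1(\mu,r^q)$.
\end{proof}

For a partition we can act on each group of variables separately.

\begin{lemma}\label{composition}
Let $\HH$ be a partition. For each $A\in\HH$ let $P^A(x,y)$ be a density with both marginals equal to $\rho_A$, such that $\E_y(P^A):=\int\E(P^A(x,\cdot))\de x<\infty$. Then for each $\mu\in\Pi(\rho)$ there is a regular $\nu\in\Pi(\rho)$ with
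\[ W_q(\nu,\mu)^q\le\sum_A\iint|x-y|_q^qP^A,\qquad \E(\nu)\le\sum_A\E_y(P^A). \]
\end{lemma}

\begin{proof}
Take
\[ \nu(Y)=\int\prod_A\frac{P^A(x_A,y_A)}{\rho_A(x_A)}\de\mu(X). \]
The integrand defines a coupling of $\mu$ and $\nu$ under which $(x_A,y_A)$ has law $P^A$. This gives the marginals and the distance. The energy of a tensor product of probabilities is the sum of their energies, so Lemma \ref{mixture} gives the last bound.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{sharp}(i)]
Fix a kernel $\theta$ with $\theta^{1/p}\in C_c^\infty(\R)$, a set $A\in\HH$, and $\eps\in(0,1)$. Write $f=\rho_A$, $k=d|A|$ and $\eta=\theta^{\otimes k}$. Most of the mass is moved by the Metropolis rule:
\[ P'(x,y)=(1-\eps)\min(f(x),f(y))\,\eta^\eps(y-x). \]
The product rule gives $\E_y(P')^{1/p}\le\en(f)+\en(\eta)/\eps$. Both marginals of $P'$ equal $(1-\eps)h$, where
\[ h(x)=\int\min\big(f(x),f(x+\eps z)\big)\eta(z)\de z\le f(x). \]
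By Lemmas \ref{mixture} and \ref{operations}(i), $\E(h)\le2\E(f)$. Since $f\in W^{1,1}$, we have $\int(f-h)=O(\eps)$. Therefore $\tau=f-(1-\eps)h$ has mass $O(\eps)$, and $\E(\tau)=O(\eps^{1-p})$ by Lemma \ref{operations}(ii).

To this remainder we apply the kernel of \cite{BDP1,B}:
\[ P''(x,y)=\int\frac{\tau(x)\eta^\eps(u-x)\;\tau(y)\eta^\eps(u-y)}{(\tau*\eta^\eps)(u)}\de u . \]
Both marginals of $P''$ equal $\tau$, and $|x-y|_q=O(\eps)$ on its support. By Lemma \ref{mixture},
\[ \E_y(P'')\le\int\E\big(\tau\,\eta^\eps(u-\cdot)\big)\de u\le2^{p-1}\Big(\E(\tau)+\eps^{-p}\E(\eta)\int\tau\Big)=O(\eps^{1-p}). \]
So $P^A=P'+P''$ has both marginals equal to $f$, and
\[ \E_y(P^A)\le\eps^{-p}\big(k\E(\theta)+O(\eps)\big),\qquad \iint|x-y|_q^qP^A\le\eps^q\big(kM_q(\theta)^q+O(\eps)\big). \]
Lemma \ref{composition} yields $\nu\in\Pi(\rho)$ with
\[ W_q(\nu,\mu)\le\eps M_q(\theta^{\otimes m})+C\eps^2,\qquad \en(\nu)\le\eps^{-1}\en(\theta^{\otimes m})+C, \]
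where $C$ does not depend on $\mu$ or $\eps$. Choose $\eps$ so that the first bound equals $r$. Then let $r\to0$ and optimize in $\theta$ by Lemma \ref{uncertainty}.
\end{proof}

In the quadratic case we take for $P^A$ the Schr\"odinger bridge from $\rho_A$ to itself, whose small-time behaviour is studied in \cite{AHMP}. The exact constant comes from positive definiteness, a property of this self-transport problem also exploited in \cite{Feydy}.

\begin{proof}[Proof of Theorem \ref{quadratic}]
Let $f=\rho_A$, $k=d|A|$ and $t=r^2/m$. Let $\gamma_t$ be the centred Gaussian density on $\R^k$ with covariance $tI$. By Theorem \ref{jamison} there is a measure $P=\gamma_t(x-y)\,\sigma_1\otimes\sigma_2$ with both marginals $f$. Uniqueness gives $\sigma_1\otimes\sigma_2=\sigma_2\otimes\sigma_1$, so we may take $\sigma_1=\sigma_2=\sigma$.

We have $\|\gamma_{t/2}*\sigma\|_2^2=\iint\de P=1$. Hence $H=\gamma_t*\sigma=\gamma_{t/2}*(\gamma_{t/2}*\sigma)$ is finite and positive everywhere. Up to a Gaussian factor it is an everywhere finite Laplace transform, so it is smooth and may be differentiated under the integral sign. The marginal condition says that $\sigma$ has density $f/H$.

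Let $\sigma^n$ be the restriction of $\sigma$ to the ball of radius $n$, a finite measure. Since $(kt-|z|^2)\gamma_t(z)=-t^2\Delta\gamma_t(z)$,
\[ \iint\big(kt-|x-y|^2\big)\gamma_t(x-y)\de\sigma^n(x)\de\sigma^n(y)=t^2\|\nabla\gamma_{t/2}*\sigma^n\|_2^2\ge0 . \]
By monotone convergence,
\begin{equation}\label{displacement}
\iint|x-y|^2P\le kt .
\end{equation}

The conditional mean of $x$ given $y$ under $P$ is $\bar x(y)=y+t\nabla\log H(y)$. Differentiating $P(x,y)=\sigma(x)\gamma_t(x-y)f(y)/H(y)$, we find
\[ \nabla_y\sqrt P=\sqrt P\,\Big(s_f(y)+\frac{x-\bar x(y)}{2t}\Big). \]
The two terms in the bracket are orthogonal in $L^2(P)$, and the conditional mean minimizes the quadratic error. By \eqref{displacement},
\[ \E_y(P)=\E(f)+\frac1{4t^2}\iint|x-\bar x(y)|^2P\le\E(f)+\frac k{4t}. \]
Lemma \ref{composition} now gives $W_2(\nu,\mu)^2\le mt=r^2$ and $\E(\nu)\le\sum_A\E(\rho_A)+m/(4t)$, as required.
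\end{proof}

\section{The optimal energy: lower bounds}\label{sec-lower}

A plan with regular marginals has no atoms. At a given small scale, however, it can look like a collection of isolated atoms, placed on a sparse lattice with dense projections.

\begin{lemma}\label{lattice}
Let $\HH$ be decomposable and let $B\ge2$ be an integer. There is a subgroup $L\subset\Z^m$, whose non-zero elements satisfy $|z|_\infty\ge B$, with the following property. For every regular probability $\mu^0\in\Pi(\rho)$ there are $\mu^h\in\Pi(\rho)$ such that, as $h\to0$,
\[ \mu^h\wconv\mu^0,\qquad \mu^h\big(hL+[0,h)^m\big)\to1 . \]
\end{lemma}

\begin{proof}
Let $Q=B^m+1$ and
\[ L=\Big\{z\in\Z^m:\sum_{i=1}^mB^{i-1}z_i\equiv0\pmod Q\Big\}. \]
If $z\in L$ and $|z|_\infty<B$, the sum has modulus less than $Q$, so it vanishes. Reducing modulo $B$ repeatedly gives $z=0$.

Let $\chi_h$ be $Q$ times the indicator of $hL+[0,h)^m$. It is $Qh$-periodic in each coordinate. As $B$ and $Q$ are coprime, it has mean one on every coordinate line. Thus $\chi_h-1$ has, in each coordinate, a primitive bounded by $Qh$.

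Put $\lambda=\chi_h\mu^0$. For $A\in\HH$, choose a scalar coordinate $i$ which is not part of $x_A$. Integration by parts in this coordinate gives
\[ \|\lambda_A-\rho_A\|_1\le Qh\|\partial_i\mu^0\|_1 . \]
Define $g$ by \eqref{g}. By \eqref{g-bounds}, $\|\lambda-g\|_1=O(h)$, and so $\int g=1-O(h)$. Hence $\mu^h=g+G[(\rho_A-g_A)_A]$ belongs to $\Pi(\rho)$ and satisfies $\|\mu^h-\lambda\|_1=O(h)$. Finally, $\lambda$ is carried by $hL+[0,h)^m$, and $\chi_h\to1$ weakly-$*$ in $L^\infty$.
\end{proof}

\begin{lemma}\label{localization}
Let $n\ge4$ and $0<r\le\frac1{2n}$. Let $\Sigma\subset\R^m$ be a set whose points have mutual $\ell^q$ distances greater than $4nr$, and put $\phi=\min(\operatorname{dist}_{\ell^q}(\cdot,\Sigma),2nr)$. If $\|\phi\|_{L^q(\mu)}<r/n$, then every regular probability $\nu$ with $\hW_q(\nu,\mu)\le r$ satisfies
\[ r\,\en(\nu)\ge\kappa^{(n)}:=\frac{(1-2/n)^2}{1+1/n}\,\kappa_{p,q}-\frac mn . \]
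\end{lemma}

\begin{proof}
Since $|\phi(X)-\phi(Y)|\le\min(|X-Y|_q,1)$, we have $\|\phi\|_{L^q(\nu)}\le r(1+1/n)$. We cut $\nu$ off around each point of $\Sigma$ and superpose the pieces:
\[ \zeta(z)=\min\Big(1,\Big(2-\frac{|z|_q}{nr}\Big)_+\Big),\qquad f(z)=\zeta(z)^p\sum_{a\in\Sigma}\nu(a+z). \]
The balls of radius $2nr$ around the points $a\in\Sigma$ are disjoint, and on them $\phi(a+z)=|z|_q$. Hence $M_q(f)\le r(1+1/n)$. Markov's inequality gives $\int f\ge\nu(\phi\le nr)\ge1-2/n$. Since $|\nabla\zeta|\le m/(nr)$, Lemma \ref{mixture} gives $\en(f)\le\en(\nu)+m/(nr)$. Insert these three bounds in Lemma \ref{uncertainty} and use $\frac1p+\frac1q\le2$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{sharp}(i)--(iii)]
Fix an integer $n\ge4$ and take the lattice $L$ of Lemma \ref{lattice} with $B=8mn^2+1$. For $r\le\frac1{2n}$ put $h=r/(2mn)$ and $\Sigma=hL$. Since $Bh>4nr$, Lemma \ref{localization} applies. It shows that $r\hF_q(\mu,r)\ge\kappa^{(n)}$ on the weakly open set
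\[ U_{n,r}=\{\mu\in\Pi(\rho):\|\phi\|_{L^q(\mu)}<r/n\}. \]

Let $\mu^0$ be any regular plan, for instance $G[\rho]$. On $hL+[0,h)^m$ we have $\phi\le mh=r/(2n)$, and $\phi\le2nr$ everywhere. Hence $\mu^h\in U_{n,r}$ for all small $r$. As $\kappa^{(n)}\to\kappa_{p,q}$, this proves
\[ \liminf_{r\to0}\ r\sup_{\mu\in\Pi(\rho)}\hF_q(\mu,r)\ge\kappa_{p,q}, \]
and completes (i) and (ii).

Regular plans are weakly dense in $\Pi(\rho)$ by Theorem \ref{operator}, and $\mu^h\wconv\mu^0$. So the open set $U_n=\bigcup_{r\le1/(2n)}U_{n,r}$ is dense in the compact metrizable space $\Pi(\rho)$. Every plan in the residual set $\bigcap_nU_n$ satisfies (iii).
\end{proof}

The obstruction behind (iv) is of a different nature. Small oscillations of two overlapping marginals can force large oscillations of the plan.

\begin{proof}[Proof of Theorem \ref{sharp}(iv)]
Take the largest $l$ with $S_l\ne\emptyset$, and $l'<l$ with $S_l\subseteq A_{l'}$. After relabelling, $1\in A_{l'}\setminus A_l$, $2\in S_l$ and $3\in A_l\setminus S_l$. Only $A_l$ contains $3$. Thus $\{1,2\}$ and $\{2,3\}$ lie in members of $\HH$, while $\{1,3\}$ does not. Let $x,t,y$ be the first coordinates of $x_1,x_2,x_3$. We define $\mu$ in these variables and multiply it by a standard Gaussian in the others.

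Fix a probability density $\beta$ with $\beta^{1/p}\in C_c^\infty(0,\frac12)$. For an integer $n\ge1$, let $(\alpha_i)_{i\in\Z}$ be the probability vector proportional to $e^{-|i|/n}$, let $\vartheta(t)=\frac12+\frac14\cos nt$, and put
\[ \mu^n=\beta(t-n)\sum_{i\in\Z}\alpha_i\,\beta(x-i)\Big[(1-\vartheta(t))\beta(y-i)+\vartheta(t)\beta(y-i-1)\Big]. \]
The $(x,t)$-marginal has energy $2\E(\beta)$. The $(t,y)$-marginal is
\[ \beta(t-n)\sum_i\alpha_i\,\beta(y-i)\Big[1+\vartheta(t)\Big(\frac{\alpha_{i-1}}{\alpha_i}-1\Big)\Big]. \]
The last bracket lies in $[e^{-1},e]$, and its derivative is bounded by $\frac n4(e^{1/n}-1)\le1$. So this marginal also has energy bounded uniformly in $n$. By Lemma \ref{mixture}, the probability $\mu=\sum_{k\ge1}b_k\mu^{2^k}$, with $b_k$ proportional to $k^{-2}$, has regular marginals on all members of $\HH$.

Let $\nu$ be regular, with the same marginals as $\mu$ and $\hW_q(\nu,\mu)\le r$. Put
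\[ I_i=[i-\tfrac18,i+\tfrac58],\qquad \Gamma=\bigcup_iI_i\times(I_i\cup I_{i+1}). \]
Points with $(x,y)\notin\Gamma$ are at distance at least $\frac18$ from the support of $\mu$. Their $\nu$-measure is therefore at most $(8r)^q$.

Fix a large $n=2^k$. Let $a=\min(\max(i/n,0),1)$ on $I_i$, and $a=0$ outside these intervals. Let $\psi(t)=n^{-1}\xi(t-n)\sin nt$, where $\xi\in C_c^\infty(-\frac14,\frac34)$ is fixed, $0\le\xi\le1$, and $\xi=1$ on $[0,\frac12]$. Then $|\psi|\le1/n$ and $|\psi'|\le2$.

The integral of $\Phi=(a(y)-a(x))\psi'(t)$ depends only on the prescribed marginals. Hence
\[ \int\Phi\de\nu=\int\Phi\de\mu=\frac{b_k}n\sum_{0\le i<n}\alpha_i\int\beta(t-n)\vartheta(t)\cos nt\de t\ge\frac{b_k}{32n}. \]
Here we used that the sum is at least $(1-e^{-1})/2>0.3$, and that the last integral tends to $\frac18$ by the Riemann--Lebesgue lemma.

On the other hand, $|a(y)-a(x)|$ is at most $1/n$ on $\Gamma$ and at most $1$ elsewhere. Integrating by parts in $t$ where $(x,y)\in\Gamma$, we get
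\[ \int\Phi\de\nu\le n^{-2}\|\partial_t\nu\|_1+2(8r)^q\le pn^{-2}\en(\nu)+2(8r)^q . \]
For small $r$, choose the largest $k$ with $2(8r)^q\le2^{-k}b_k/64$. Then $k\asymp|\log r|$ and $2^k\asymp r^{-q}k^{-2}$. Therefore $\en(\nu)\ge2^kb_k/(64p)\ge c\,r^{-q}|\log r|^{-4}$.
\end{proof}

\section{Necessity of decomposability}

We close by showing that Theorem \ref{operator} extends to no other family. The first example below uses the argument of \cite[Remark 2.10]{GKZ}. The second is a boundary case of the positive definite completion problem for a cycle \cite{BJT}.

\begin{thm}\label{cyclic}
If $\HH$ is not decomposable, there is a probability $\mu$ whose marginals $\mu_A$, $A\in\HH$, are non-degenerate Gaussians, and such that every plan with these marginals is singular.
\end{thm}

\begin{proof}
Let $\xi_j$ be the first coordinate of $x_j$. We specify the law of some of the $\xi_j$, and take all remaining coordinates to be independent standard Gaussians. In each case we exhibit a non-zero, positive semidefinite quadratic form with zero expectation under $\mu$, each of whose monomials involves only indices from one member of $\HH$. It then has zero expectation under every plan with the same marginals. Such a plan is carried by the kernel of the form, which is a proper subspace.

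Let $Z_1,Z_2,\dots$ be independent standard Gaussians. By Theorem \ref{bfmy} there are two cases.

Suppose that a clique $B$ lies in no member of $\HH$. Put $\xi_j=Z_j-|B|^{-1}\sum_{i\in B}Z_i$ for $j\in B$. Every proper subfamily of these variables is non-degenerate, and the form is $(\sum_{j\in B}\xi_j)^2$.

Otherwise there is a chordless cycle, say $1,\dots,n$ with $n\ge4$. A member of $\HH$ meets it in at most two vertices, which are then adjacent. Put $\xi_j=Z_1\cos\frac{j\pi}n+Z_2\sin\frac{j\pi}n$. Adjacent variables have correlation $\pm\cos\frac\pi n$, so the marginals are non-degenerate. The form
\[ \cos\frac\pi n\sum_{j=1}^n\xi_j^2-\sum_{j=1}^{n-1}\xi_j\xi_{j+1}+\xi_n\xi_1 \]
has zero expectation. Its eigenvalues are $\cos\frac\pi n-\cos\frac{(2l+1)\pi}n$ for $0\le l<n$, which are non-negative and not all zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHMP} M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal, \emph{Langevin diffusion approximation to same marginal Schr\"odinger bridge}, arXiv:2505.07647.

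\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet, \emph{Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration}, Adv. Neural Inf. Process. Syst. 30 (2017).

\bibitem{BJT} W. Barrett, C. R. Johnson, P. Tarazaga, \emph{The real positive definite completion problem for a simple cycle}, Linear Algebra Appl. 192 (1993), 3--31.

\bibitem{BFMY} C. Beeri, R. Fagin, D. Maier, M. Yannakakis, \emph{On the desirability of acyclic database schemes}, J. ACM 30 (1983), 479--513.

\bibitem{B} U. Bindini, \emph{Smoothing operators in multi-marginal Optimal Transport}, arXiv:1901.07407.

\bibitem{BDP1} U. Bindini, L. De Pascale, \emph{Optimal transport with Coulomb cost and the semiclassical limit of density functional theory}, J. \'Ec. polytech. Math. 4 (2017), 909--934.

\bibitem{BDP2} U. Bindini, L. De Pascale, \emph{From wave-functions to single electron densities}, arXiv:1907.02024.

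\bibitem{BR} U. Bindini, T. Rajala, \emph{Uniform approximation of continuous couplings}, arXiv:2108.10593.

\bibitem{CDS} M. Colombo, S. Di Marino, F. Stra, \emph{First order expansion in the semiclassical limit of the Levy--Lieb functional}, arXiv:2106.06282.

\bibitem{CFK1} C. Cotar, G. Friesecke, C. Kl\"uppelberg, \emph{Density functional theory and optimal transportation with Coulomb cost}, Comm. Pure Appl. Math. 66 (2013), 548--599.

\bibitem{CFK2} C. Cotar, G. Friesecke, C. Kl\"uppelberg, \emph{Smoothing of transport plans with fixed marginals and rigorous semiclassical limit of the Hohenberg--Kohn functional}, Arch. Ration. Mech. Anal. 228 (2018), 891--922.

\bibitem{Feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, G. Peyr\'e, \emph{Interpolating between optimal transport and MMD using Sinkhorn divergences}, Proc. AISTATS (2019).

\bibitem{GKZ} N. A. Gladkov, A. V. Kolesnikov, A. P. Zimin, \emph{The multistochastic Monge--Kantorovich problem}, arXiv:2008.07926.

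\bibitem{J} B. Jamison, \emph{Reciprocal processes}, Z. Wahrsch. Verw. Gebiete 30 (1974), 65--86.

\bibitem{K} H. G. Kellerer, \emph{Verteilungsfunktionen mit gegebenen Marginalverteilungen}, Z. Wahrsch. Verw. Gebiete 3 (1964), 247--270.

\bibitem{Lewin} M. Lewin, \emph{Semi-classical limit of the Levy--Lieb functional in Density Functional Theory}, C. R. Math. 356 (2018), 449--455.

\bibitem{Lieb} E. H. Lieb, \emph{Density functionals for Coulomb systems}, Int. J. Quantum Chem. 24 (1983), 243--277.

\bibitem{LYZ} E. Lutwak, D. Yang, G. Zhang, \emph{Cram\'er--Rao and moment-entropy inequalities for Renyi entropy and generalized Fisher information}, IEEE Trans. Inform. Theory 51 (2005), 473--478.

\bibitem{V} N. N. Vorob'ev, \emph{Consistent families of measures and their extensions}, Theory Probab. Appl. 7 (1962), 147--163.

\end{thebibliography}

\end{document}
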